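# A SQUARE-ROOT THRESHOLD FOR THE AGREEMENT OF LEAST SQUARES AND MAXIMUM LIKELIHOOD UNDER STOCHASTIC ORDER IN ONE COVARIATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $f$ be a real integrable random variable and $\mathscr L$ a σ-lattice. For convex $\Phi$, let $\Delta_\Phi(u,v)$ be the height of $\Phi(u)$ above the tangent at $v$. Brunk [1] proved that a single $\mathscr L$-measurable function minimizes $\int\Delta_\Phi(f,h)\,d\mu$ for all $\Phi$ at once. In consequence, least squares and maximum likelihood give the same order-restricted estimate in a one-parameter exponential family.

For vector-valued $f$ the theorem applies coordinate by coordinate, provided $\Phi$ is a sum of functions of one variable. Other $\Phi$ are left open in §7 of [1]. Exact agreement is now known to fail for them, but one might still expect agreement in large samples from a correct model. This paper determines, for the multinomial family with one continuous covariate, how many coordinates such agreement allows, and what happens when there are more.

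Let $Z_i=(X_i,Y_i)$ be independent, with an arbitrary density $\rho$ on $Q=(0,1)^2$, and put $F_0(x,y)=P(Y\le y\mid X=x)$. In a sample of size $n$, let the responses be grouped into $d=d_n$ categories: $Y_i$ is rounded up to a positive multiple $Y_i'$ of $1/d$. The value $d=\infty$, meaning $Y_i'=Y_i$, is allowed. It is assumed throughout that $d_n\to\infty$.

Let $\mathscr C_d$ be the class of stochastically increasing families. That is, $F\in\mathscr C_d$ if $F(x,y)$ is nonincreasing in $x$ and each $F(x,\cdot)$ is a distribution function on $\{1/d,\dots,1\}$, or on $[0,1]$ when $d=\infty$. Consider

$$J_1(F)=-\frac1n\sum_i\log\,[F(X_i,Y_i')-F(X_i,Y_i'-)],$$

$$J_2(F)=\frac1n\sum_i\int_0^1[1\{Y_i'\le y\}-F(X_i,y)]^2\,dy .$$

For finite $d$ both are of Brunk's form, with $f(i)=(1\{Y_i'\le j/d\})_{j<d}$ and

$$\Phi_1(u)=\sum_{j=1}^d(u_j-u_{j-1})\log(u_j-u_{j-1}),\qquad \Phi_2(u)=\frac1d\sum_{j<d}u_j^2,$$

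where $u_0=0$ and $u_d=1$. Brunk's coordinatewise fit $g_n$ minimizes $J_2$ in $\mathscr C_d$. Any minimizer $\hat F_n$ of $J_1$ is a maximum likelihood estimate. Set

$$R_k(F)=J_k(F)-\min_{\mathscr C_d}J_k,\qquad \Pi_n=\inf_{F\in\mathscr C_d}[R_1(F)+R_2(F)].$$

For $d=2$, Brunk's theorem gives $\Pi_n=0$.

Suppose that the model is correct, so that $F_0$ has a version in $\mathscr C_\infty$. Then $g_n$ is consistent however fast $d_n$ grows. The following statements will be shown to hold almost surely.

(A) *If $d_n/\sqrt n\to0$, then $\hat F_n$ is consistent and $\Pi_n\to0$.*

(B) *If $d_n\ge c\sqrt n$ for some $c>0$, then $\hat F_n$ stays a positive distance from $F_0$ in $L^1(\rho)$, and $\liminf\Pi_n>0$. The same holds along any subsequence on which $d_n\ge c\sqrt n$.*

(C) *If $d_n/\sqrt n\to\infty$, and in particular for ungrouped data, then $\hat F_n$ converges in $L^1(\rho)$ to a nonrandom function $F^*\ne F_0$. It is determined, together with a second monotone function $G$, by*

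$$F^*_yG_x=-F^*_xG_y=\rho/2. \tag{1.1}$$

Thus, for every such $\rho$, a fit which is asymptotically best for both $\Phi_1$ and $\Phi_2$ exists exactly when $d_n=o(\sqrt n)$.

Equation (1.1) can be solved for ungrouped standard bivariate normal data with correlation $0\le r<1$. The true law of $Y$ given $X=x$ is $N(rx,\,1-r^2)$. The maximum likelihood estimate converges to

$$N(x,\;2-2r).$$

Its slope is 1 whatever the value of $r$, even when $X$ and $Y$ are independent.

Maximum likelihood under stochastic order was introduced for two populations by Brunk, Franck, Hanson and Hogg [2], and in that setting it is consistent. Finitely many populations are treated in [8] and [12]. The fit $g_n$, now called isotonic distributional regression, is studied in [9], [16] and [11], where consistency theorems may be found. Finite examples in which a multivariate isotonic fit depends on the loss appear in [17] and [13]. Inconsistency of maximum likelihood is known under the stronger restriction of uniform stochastic order [18]. The writer knows of no earlier result of the type (B) or (C) for ordinary stochastic order.

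The proofs use the fact that the maximized likelihood is the entropy of a partial order, in the sense of [6], [14] and [4]. Continuum limits for longest chains in a random sample [7], [3] are a precedent for (C), though they lead to a different equation.

Definitions are given in §2, and the likelihood for a fixed sample is examined in §3. Statements (A), (B) and (C) are proved in §§4, 5 and 6 respectively. The normal example is worked out in §7.

**2. Definitions.** The $X_i$ may be assumed distinct, and likewise the $Y_i$. A set of indices is *falling* if on it $Y'$ strictly decreases as $X$ increases. It is *rising* if on it $Y'$ is nondecreasing in $X$. Every pair is of exactly one of these kinds. A falling set will be listed in order of increasing $Y'$, and a rising set in order of increasing $X$. A set is *monotone* if on it $Y'$ is nondecreasing or nonincreasing in $X$.

For a finite set $S$ of indices, let $\mathscr P(S)$ consist of the vectors $p\ge0$ such that $p(C)=\sum_{i\in C}p_i\le1$ for every falling $C\subset S$. Define $\mathscr P'(S)$ in the same way with rising sets. These are chain polytopes [19]. Put

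$$\Lambda(S)=\max_{\mathscr P(S)}\sum_{i\in S}\log p_i,\qquad \Lambda'(S)=\max_{\mathscr P'(S)}\sum_{i\in S}\log q_i,\qquad \Gamma=\Lambda-\Lambda'.$$

For $F\in\mathscr C_d$ put

$$s_i(F)=F(X_i,Y_i'-),\quad t_i(F)=F(X_i,Y_i'),\quad p_i(F)=t_i-s_i,\quad v_i(F)=\tfrac12(s_i+t_i).$$

Two distances are used:

$$\|F\|_\rho=\int_Q|F|\rho\ \le\ \|F\|_*=E\sup_y|F(X,y)|.$$

A function on $Q$ which is monotone in each variable is differentiable almost everywhere [5]. Let $F_n$ be a uniformly bounded sequence of such functions, all monotone in the same directions. Choose a subsequence converging at rational points, and let $F$ be its upper limit. Call $F$ a *Helly limit*. If $K\subset O\subset Q$ with $K$ compact and $O$ open, then along the subsequence

$$\inf_OF\le\liminf_n\inf_KF_n,\qquad \limsup_n\sup_KF_n\le\sup_OF. \tag{2.1}$$

To see this, cover $K$ by finitely many closed rational rectangles in $O$ and compare $F_n$ with its values at their corners. In particular, $F_n(z_n)\to F(z)$ whenever $z_n\to z$ and $F$ is continuous at $z$.

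McDiarmid's inequality [15] is used in the following form. If a function of $m$ independent variables changes by at most $b$ when one variable is changed, then it differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/mb^2)$.

**3. The likelihood for a fixed sample.** The first lemma is a case of the entropy splitting theorem of [6]. A proof is included, since its ingredients are needed later.

LEMMA 3.1. *Let $|S|=m$.*

(i) *If $p\in\mathscr P(S)$ and $q\in\mathscr P'(S)$, then $\sum p_iq_i\le1$.*

(ii) *Let $\hat p$ attain $\Lambda(S)$, and put $\hat q_i=1/(m\hat p_i)$. There is a probability $\lambda$ on the falling sets $C$ with $\hat p(C)=1$ such that $\lambda\{C\ni i\}=\hat q_i$.*

(iii) *$\hat q\in\mathscr P'(S)$, and $\Lambda(S)+\Lambda'(S)=-m\log m$.*

*Proof.* Let $a_i$ be the largest $p$-weight of a falling set ending at $i$, and $b_i$ the largest $q$-weight of a rising set ending at $i$. The rectangles $(a_i-p_i,a_i)\times(b_i-q_i,b_i)$ lie in the unit square. Their first factors are disjoint for a falling pair, and their second factors for a rising pair. This proves (i).

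The Kuhn–Tucker conditions give $\lambda_C\ge0$, vanishing unless $\hat p(C)=1$, with $1/\hat p_i=m\sum_{C\ni i}\lambda_C$. Multiplying by $\hat p_i$ and summing gives $\sum\lambda_C=1$, which proves (ii).

A falling set meets a rising set at most once, so $\hat q\in\mathscr P'(S)$. Hence $\Lambda+\Lambda'\ge-m\log m$. The reverse inequality follows from (i) and the inequality of the means. ∎

Taking $q$ constant in (i) shows that

$$\sum_{i\in S}p_i\le\ell\quad\text{if $p\in\mathscr P(S)$ and no rising subset of $S$ has more than $\ell$ members.} \tag{3.1}$$

The same holds with rising and falling interchanged.

From now on $\hat p,\hat q,\lambda$ refer to $S=\{1,\dots,n\}$. By (ii), for any numbers $a_i$,

$$\frac1n\sum_ia_i=E_\lambda\sum_{i\in C}\hat p_ia_i. \tag{3.2}$$

LEMMA 3.2. *Maximum likelihood estimates exist, and are precisely the $F\in\mathscr C_d$ with $p(F)=\hat p$. If $\hat F$ is one of them, then for every $F\in\mathscr C_d$*

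$$R_1(F)\ge\frac1{2n}\sum_i[v_i(F)-v_i(\hat F)]^2. \tag{3.3}$$

*Proof.* If $i$ precedes $j$ in a falling set, then

$$t_i(F)\le F(X_j,Y_i')\le s_j(F). \tag{3.4}$$

Hence $p(F)\in\mathscr P$. Conversely, let $p\in\mathscr P$. For $y<1$ let $F(x,y)$ be the largest weight of a falling subset of $\{i:X_i\ge x,\ Y_i'\le y\}$, and put $F(x,1)=1$. Then $F\in\mathscr C_d$ and $p(F)\ge p$. Since $\hat p$ is unique by strict concavity, the first assertion follows.

Put $r_i=p_i(F)/\hat p_i$. By (3.2), the mean of the $r_i$ is at most 1. Therefore

$$R_1(F)\ge\frac1n\sum(r_i-1-\log r_i)\ge\frac1{2n}\sum(1-r_i)_+^2.$$

Let $C$ be falling with $\hat p(C)=1$. By (3.4), the intervals $(s_i(\hat F),t_i(\hat F)]$, $i\in C$, partition $(0,1]$ in order. For $i\in C$, the number $s_i(F)$ is at least the $p(F)$-weight of the members of $C$ before $i$, and at most 1 minus the weight of the remaining members. Similar bounds hold for $t_i(F)$. Hence

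$$|v_i(F)-v_i(\hat F)|\le\sum_{j\in C}\hat p_j(1-r_j)_+\le\Big[\sum_{j\in C}\hat p_j(1-r_j)_+^2\Big]^{1/2}.$$

Square, multiply by $\hat p_i$, sum over $i\in C$, and apply (3.2) to both sides. This gives (3.3). ∎

**4. Few categories.** In this section $F_0\in\mathscr C_\infty$. Let $P_X$ be the law of $X$, and $\|\cdot\|_n$ the $L^2$ norm for the empirical law of the $X_i$. If $h,h'$ are nonincreasing with values in $[0,1]$, then $(h-h')^2$ has variation at most 4. By the Glivenko–Cantelli theorem, almost surely

$$\sup_{h,h'}\Big|\,\|h-h'\|_n^2-\int(h-h')^2dP_X\Big|\to0. \tag{4.1}$$

Let $g_n(\cdot,y)$ be the nonincreasing least squares fit to the numbers $1\{Y_i'\le y\}$, extended as a step function of $x$. It is nondecreasing in $y$ by Corollary 5.1 of [1], and belongs to $\mathscr C_d$. Inequality (1.1) of [1] gives

$$R_2(F)\ge\int_0^1\|F(\cdot,y)-g_n(\cdot,y)\|_n^2\,dy. \tag{4.2}$$

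The next lemma is the known consistency of $g_n$, in the form required here.

LEMMA 4.1. *Almost surely, $\|F_n-F_0\|_*\to0$ along any subsequence and for any $F_n\in\mathscr C_{d_n}$ such that $R_2(F_n)\to0$.*

*Proof.* Fix $y$, and write $g=g_n(\cdot,y)$, $h=F_0(\cdot,y)$ and $e_i=1\{Y_i'\le y\}-h(X_i)$. Both $g$ and $h$ are mixtures of indicators of initial segments. The projection inequality (3.4) of [1] therefore gives

$$\|g-h\|_n^2\le\frac1n\sum e_i\,(g-h)(X_i)\le2\sup_x\Big|\frac1n\sum e_i1\{X_i\le x\}\Big|.$$

The right side tends to 0 almost surely by the Glivenko–Cantelli argument, since grouping affects only the $Y_i$ within $1/d_n$ of $y$.

Fubini's theorem, (4.1) and (4.2) now show that $F_n\to F_0$ in $L^2(P_X\times dy)$. Every subsequence has a further subsequence converging almost everywhere. Along it the convergence is uniform in $y$ for almost every $x$, because $F_0(x,\cdot)$ is continuous. Bounded convergence finishes the proof. ∎

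THEOREM 4.1. *If $F_0\in\mathscr C_\infty$, $d_n\to\infty$ and $d_n/\sqrt n\to0$, then almost surely $\|\hat F_n-F_0\|_*\to0$ and $\Pi_n\to0$.*

*Proof.* The method is the standard one for convex models [10]. For $F\in\mathscr C_d$, let $\pi_j(x)$ be the mass of $F(x,\cdot)$ at $j/d$. Let $\pi^0$ denote the true masses and $\hat\pi$ those of $\hat F_n$. Put

$$\phi_\pi(x,j)=\frac{2\pi_j(x)}{\pi_j(x)+\pi_j^0(x)}\in[0,2],$$

with $0/0=0$. Write $P_n$ and $P$ for empirical and true expectation over $(X,dY')$.

The family $(\hat\pi+\pi^0)/2$ is admissible. Hence $P_n\log\phi_{\hat\pi}\ge0$, and so $P_n\phi_{\hat\pi}\ge1$. Also

$$1-P\phi_{\hat\pi}=\frac12\int\sum_j\frac{(\hat\pi_j-\pi_j^0)^2}{\hat\pi_j+\pi_j^0}\,dP_X\ge\frac14\Big(\int\sum_j|\hat\pi_j-\pi_j^0|\,dP_X\Big)^2. \tag{4.3}$$

Given $\varepsilon>0$, let $k=\lceil8d/\varepsilon\rceil$, and divide $(0,1)$ into $k$ intervals of equal $P_X$-measure. Round the values of a nonincreasing $[0,1]$-valued function at the division points down to multiples of $1/k$. This places the function in one of at most $4^k$ brackets, each of $L^1(P_X)$-width at most $2/k$.

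Do this for each $F(\cdot,j/d)$. It follows that every $\pi$ lies below one of at most $4^{kd}$ nonrandom functions $\bar\pi$, with $\int(\bar\pi_j-\pi_j)\,dP_X\le4/k$ for all $j$. Then $\phi_\pi\le\phi_{\bar\pi}$. Since $\pi_j^0\phi_\pi$ has derivative at most 2 with respect to $\pi_j$,

$$P(\phi_{\bar\pi}-\phi_\pi)\le8d/k\le\varepsilon.$$

The probability that $(P_n-P)\phi_{\bar\pi}>\varepsilon$ for some $\bar\pi$ is at most $2\cdot4^{kd}e^{-n\varepsilon^2/2}$. This is summable, because $d^2=o(n)$. So the left side of (4.3) is eventually at most $2\varepsilon$. Moreover,

$$\sup_y|\hat F_n-F_0|\le\sum_j|\hat\pi_j-\pi_j^0|+\max_j\pi_j^0,$$

and the last term tends to 0 for almost every $x$. This proves consistency.

Finally, $\Pi_n\le R_2(\hat F_n)\le2\int_0^1\|\hat F_n-g_n\|_n\,dy$, which tends to 0 by Lemma 4.1 and (4.1). ∎

**5. Many categories.** Under the true law, $F_0(X,Y)$ is uniform and independent of $X$. It will be shown that maximum likelihood forces the fitted values $v_i$ to be negatively correlated with the $X_i$.

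THEOREM 5.1. *For every density $\rho$ and every $c>0$ there is $\delta>0$ for which the following holds almost surely. Along any subsequence on which $d_n\ge c\sqrt n$, and for any $F_n\in\mathscr C_{d_n}$ with $R_1(F_n)\to0$,*

$$\liminf\|F_n-F_0\|_\rho\ge\delta.$$

Together with Lemma 4.1, this gives the rest of (B).

COROLLARY 5.1. *If $F_0\in\mathscr C_\infty$, then almost surely $\liminf\Pi_n>0$ along any subsequence on which $d_n\ge c\sqrt n$.*

The proof requires a version of the classical first moment bound for increasing subsequences. For a positive integer $M$, put

$$S_n=\{i\le n:\rho(Z_i)\le M\}.$$

LEMMA 5.1. *Fix a rectangle in $Q$ of width $w$ and height $h$. Almost surely, for all large $n$ with $d_n\ge c\sqrt n$, a monotone subset of $S_n$ whose points lie in the rectangle has at most $B\sqrt n$ members, where*

$$B=3\sqrt{Mwh}+9Mw/c.$$

*Proof.* The rectangle meets $d'\le hd+2$ categories, and there are at most $2\binom{d'+k-1}{k}$ monotone sequences of $k$ of them. The expected number of monotone $k$-sets in question is therefore at most

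$$\binom nk(Mw)^k\,\frac{2\,[h+(k+1)/d]^k}{k!}\le2\Big[\frac{e^2nMw\,(h+(k+1)/d)}{k^2}\Big]^k.$$

This bound also holds for $d=\infty$. For $k=\lceil B\sqrt n\rceil$, the last bracket is at most

$$e^2Mw(h+B/c)/B^2+o(1)\le e^2/9+o(1).$$

Since $e^2<9$, the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 5.1.* Choose $M$ with $P\{\rho(Z)\le M\}>0.9$, and put $L=3\sqrt M+9M/c$. By Lemma 5.1, a monotone subset of $S_n$ in a fixed vertical strip of width $w$ eventually has at most $L\sqrt{wn}$ members. Define

$$T_n(F)=\frac1n\sum_iX_i\,[1-2v_i(F)].$$

Let $s_i,t_i$ refer to $\hat F_n$, and let $\psi(t)=t(1-t)$. Then $\hat p_i(1-s_i-t_i)=\psi(t_i)-\psi(s_i)$. For $C=\{i_1,\dots,i_k\}$ in the support of $\lambda$, the intervals $(s_i,t_i]$ partition $(0,1]$ in order. Thus (3.2) and summation by parts give

$$T_n(\hat F_n)=E_\lambda\sum_{j<k}(X_{i_j}-X_{i_{j+1}})\,\psi(t_{i_j}). \tag{5.1}$$

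Every term on the right is nonnegative.

Let $A$ consist of the $i\in S_n$ with

$$\hat p_i\le10L/\sqrt n,\qquad t_i\ge0.1,\qquad s_i\le0.9.$$

By (3.1), $\sum_{S_n}\hat p_i\le L\sqrt n$, so the first condition excludes at most $n/10$ members of $S_n$. By (3.2), each of the other two excludes at most $n/10$. Hence eventually $|A|\ge0.6n$, and

$$E_\lambda|C\cap A|=\sum_{i\in A}\frac1{n\hat p_i}\ge\frac{0.06\sqrt n}{L}. \tag{5.2}$$

Let $w(C)$ be the range of the $X_i$ over $C\cap A$, taken as zero if this set is empty. Fix an integer $K$. The set $C\cap A$ lies in a strip of width at most $w(C)+2/K$ whose edges are multiples of $1/K$, and there are only finitely many such strips. For large $n$, therefore, (5.2) and Jensen's inequality give

$$0.06/L\le L\,[E_\lambda w(C)+2/K]^{1/2}.$$

For the steps in (5.1) between the first and last members of $C\cap A$, one has $0.1\le t_{i_j}\le0.9$. So $T_n(\hat F_n)\ge0.09\,E_\lambda w(C)$. Letting $K\to\infty$ yields

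$$\liminf T_n(\hat F_n)\ge2\delta,\qquad\text{where }\delta=10^{-4}L^{-4}.$$

By (3.3), the same bound holds for $T_n(F_n)$.

Let $F$ be a Helly limit of any subsequence of the $F_n$. The empirical law of the $Z_i$ converges weakly to $\rho$, and $F$ is continuous almost everywhere. By the remark after (2.1) and the extended continuous mapping theorem, $T_n(F_n)\to\int x(1-2F)\rho$ along the subsequence defining $F$. Since $\int x(1-2F_0)\rho=0$, it follows that $\|F-F_0\|_\rho\ge\delta$. Also $\|F_n-F\|_\rho\to0$ along that subsequence, and the theorem follows. ∎

**6. The limit of the maximum likelihood estimate.** Call $(F,G)$ a *monotone pair* if both functions map $Q$ into $[0,1]$, $F$ is nonincreasing in $x$ and nondecreasing in $y$, and $G$ is nondecreasing in both variables. Subscripts $x,y$ denote pointwise derivatives. The model is not assumed correct in this section.

THEOREM 6.1. *For every density $\rho$ on $Q$ there is a monotone pair $(F^*,G)$ satisfying* (1.1) *almost everywhere, and $F^*$ is unique up to a set of $\rho$-measure zero. If $d_n/\sqrt n\to\infty$, then almost surely every sequence of maximum likelihood estimates satisfies*

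$$\|\hat F_n-F^*\|_\rho\to0.$$

*Moreover $\|F^*-F_0\|_\rho>0$.*

The idea is that in a small region $\rho$ is nearly symmetric under a reflection which exchanges rising and falling sets. There $\Lambda$ and $\Lambda'$ are nearly equal, and Lemma 3.1 gives their sum. Four lemmas are needed.

LEMMA 6.1. *Every monotone pair satisfies*

$$\int_Q(F_yG_x+|F_x|G_y)\le1. \tag{6.1}$$

*If two monotone pairs $(F,G)$ and $(\tilde F,\tilde G)$ satisfy* (1.1), *then $F=\tilde F$ almost everywhere on $\{\rho>0\}$.*

*Proof.* Mollify $F$ and $G$ on a smaller square, and add $\varepsilon(y-x)$ to the first and $\varepsilon(x+y)$ to the second. The resulting smooth map is one-to-one: its second coordinate separates points comparable in the coordinatewise order, and its first separates all other pairs. Its image has area at most $(1+2\varepsilon)^2$, and this bounds the integral of its absolute Jacobian.

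Let $\varepsilon\to0$, remove the mollification, and enlarge the square. By monotonicity, the absolute derivatives of the mollified functions dominate the mollified absolute pointwise derivatives. Fatou's lemma therefore gives (6.1).

On $\{\rho>0\}$ put $a=\tilde F_y/F_y$ and $b=\tilde F_x/F_x$. Adding (6.1) for the pairs $(\tilde F,G)$ and $(F,\tilde G)$ gives

$$\int\frac\rho2\Big(a+\frac1a+b+\frac1b\Big)\le2.$$

Hence $a=b=1$. Thus $F$, $\tilde F$ and $F\vee\tilde F$ have the same gradient almost everywhere on $\{\rho>0\}$.

Let $H$ be any of these three functions. Let $k$ be a continuous probability density on $[0,1]$, with distribution function $K$. Applied to $(K\circ H,G)$, inequality (6.1) gives $\int k(H)\rho\le1$. The law of $H(Z)$ is therefore dominated by the uniform law, and so equals it. All three functions have mean $1/2$, which forces $F=F\vee\tilde F=\tilde F$ almost everywhere on $\{\rho>0\}$. ∎

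For the rest of the section, $d_n/\sqrt n\to\infty$. Lemma 5.1, with $c$ large, then shows that for each rational rectangle $R$, almost surely for large $n$,

$$\text{monotone subsets of $S_n$ in $R$ have at most }4\sqrt{M|R|n}\text{ members.} \tag{6.2}$$

A superscript $\infty$ will mark quantities computed from ungrouped data. Sets which are rising or falling for the ungrouped data are monotone for the grouped data, so (6.2) applies to them too.

LEMMA 6.2. *Almost surely, $\max_{S\subset S_n}|\Gamma(S)-\Gamma^\infty(S)|=o(n)$.*

*Proof.* By Lemma 3.1, $\Gamma-\Gamma^\infty=2(\Lambda-\Lambda^\infty)$. This is nonnegative, since grouping creates no new falling sets.

Let $p$ attain $\Lambda(S)$, put $\ell=4\sqrt{Mn}$, and fix a large integer $K$. Call $i\in S_n$ *crowded* if another $j\in S_n$ has $Y_j'=Y_i'$ and $|X_i-X_j|\le K^2/\sqrt n$. The expected number of crowded indices is at most $2MK^2n^{3/2}/d_n=o(n)$. Inserting one point raises their number by an amount between 0 and 3. By McDiarmid's inequality, their number is almost surely $o(n)$.

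Let $B$ consist of the $i\in S$ which are crowded or have $p_i>K/\sqrt n$. By (3.1), $\sum_Sp_i\le\ell$, so eventually $|B|\le5\sqrt M\,n/K$. Define $p'=p$ off $B$ and $p'=1/(K\ell)$ on $B$.

Let $C\subset S$ be falling for the ungrouped data. Then $p'(C\cap B)\le1/K$. Consecutive members of $C\setminus B$ in the same category differ in $X$ by more than $K^2/\sqrt n$. Removing at most $\sqrt n/K^2$ members of $C\setminus B$ therefore leaves a set which is falling for the grouped data. The members removed have total weight at most $1/K$.

Thus $p'/(1+2/K)\in\mathscr P^\infty(S)$. By Jensen's inequality,

$$\Lambda(S)-\Lambda^\infty(S)\le\frac{2n}K+\sum_{B}\log(K\ell p_i)\le\frac{2n}K+|B|\log\frac{K\ell^2}{|B|}.$$

The right side is $O(nK^{-1}\log K)$, with a constant depending only on $M$. Let $K\to\infty$. ∎

Write $\mathsf h(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

LEMMA 6.3. *Let $S$ be the disjoint union of $A$ and $B$, and suppose that no rising or falling subset of $S$ has more than $\ell$ members. Then*

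$$|\Gamma(S)-\Gamma(A)|\le|S|\,\mathsf h(|B|/|S|)+|B|\log(\ell^2/|B|).$$

*Proof.* By Lemma 3.1,

$$\Gamma(S)=2\Lambda(S)+|S|\log|S|=-2\Lambda'(S)-|S|\log|S|. \tag{6.3}$$

Restricting weights shows that $\Lambda(S)\le\Lambda(A)+\Lambda(B)$, and likewise for $\Lambda'$. Hence

$$|\Gamma(S)-\Gamma(A)-\Gamma(B)|\le|S|\,\mathsf h(|B|/|S|).$$

The constant weights $1/\ell$ show that $\Lambda(B)$ and $\Lambda'(B)$ are at least $-|B|\log\ell$. By (6.3), $|\Gamma(B)|\le|B|\log(\ell^2/|B|)$. ∎

A *diamond* is a set

$$D=\{|x-x_0|/\alpha+|y-y_0|/\beta<1\}$$

with rational parameters and with closure in $Q$. Let $\tau$ be the reflection in its vertical axis. Put $\rho_M=\rho\,1\{\rho\le M\}$, and

$$S_n(D)=\{i\in S_n:Z_i\in D\},\qquad m(D)=\int_D\rho_M,\qquad \eta(D)=1-\frac{\int_D\min(\rho_M,\rho_M\circ\tau)}{m(D)}.$$

LEMMA 6.4. *Almost surely, for every $M$ and every diamond with $m=m(D)>0$ and $\eta=\eta(D)<1$,*

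$$\limsup_n\frac{|\Gamma(S_n(D))|}{|S_n(D)|}\le\theta(D),\qquad\text{where }\ \theta(D)=\mathsf h(\eta)+\eta\log\frac{32M|D|}{m\eta}.$$

*Proof.* By Lemma 6.2 it suffices to treat $\Gamma^\infty$. Let $\sigma=1_D\min(\rho_M,\rho_M\circ\tau)$, and retain each $Z_i$ independently with probability $\sigma(Z_i)/\rho(Z_i)$. The retained points form an independent sequence with a $\tau$-invariant density. Let $A_k$ index the first $k$ of them. Reflection exchanges rising and falling sets of ungrouped data, so $E\,\Gamma^\infty(A_k)=0$.

For $i\in A_k$,

$$\Lambda^\infty(A_k\setminus i)-1-\log k\le\Lambda^\infty(A_k)\le\Lambda^\infty(A_k\setminus i).$$

The first inequality is obtained by giving $i$ weight $1/k$ and multiplying the other weights by $1-1/k$. So changing one point changes $\Gamma^\infty(A_k)$ by at most $2(1+\log k)$. McDiarmid's inequality gives $\Gamma^\infty(A_k)=o(k)$ almost surely.

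Apply Lemma 6.3 to the ungrouped data, with $A$ the retained part of $S_n(D)$. Here $|S_n(D)|/n\to m$ and $|B|/n\to m\eta$. Since $D$ lies in a rectangle of area $2|D|$, (6.2) permits $\ell^2=32M|D|n$. This gives the bound for one pair $(M,D)$, and there are only countably many pairs. ∎

*Proof of Theorem 6.1.* Fix a sample sequence for which the preceding almost sure statements hold. Let $G_n(x,y)$ be the largest $\hat q$-weight of a rising subset of $\{i:X_i\le x,\ Y_i'\le y\}$. By Lemma 3.1, $(\hat F_n,G_n)$ is a monotone pair. From any subsequence, extract a further one along which the two functions have Helly limits $F$ and $G$. It will be shown that $(F,G)$ satisfies (1.1).

Fix $M$, and put

$$u_i=\log(\sqrt n\,\hat p_i)=-\log(\sqrt n\,\hat q_i).$$

By (3.1) and (6.2), $n^{-1}\sum_{S_n}(e^{u_i}+e^{-u_i})$ is bounded. Hence so is $n^{-1}\sum_{S_n}u_i^2$. Along a further subsequence, the signed measures

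$$\nu_n=\frac1n\sum_{i\in S_n}u_i\delta_{Z_i}$$

converge weakly on the closed square. By the Schwarz inequality the limit has the form $u\rho_M\,dz$ with $u\in L^2(\rho_M)$. The same inequality, applied near the boundary of a diamond $D$, shows that $\nu_n(D)\to\int_Du\rho_M$.

Let $D$ be as in Lemma 6.4, and let $\omega$ exceed the oscillation of $F$ on some neighborhood of $\bar D$. By (3.4) and (2.1), every falling subset of $S_n(D)$ eventually has $\hat p$-weight at most $\omega$. Hence

$$\sum_{S_n(D)}\log\hat p_i\le|S_n(D)|\log\omega+\Lambda(S_n(D)).$$

Using (6.3) and Lemma 6.4 and passing to the limit, one finds

$$\frac1{m(D)}\int_Du\rho_M\le\log\frac{\omega}{\sqrt{m(D)}}+\frac{\theta(D)}2. \tag{6.4}$$

A rising set beginning at $i$ and ending at $j$ has $\hat q$-weight at most $G_n(X_j,Y_j')-G_n(X_i-,Y_i')$. So (6.4) also holds with $-u$ and $G$ in place of $u$ and $F$.

Let $z$ be a Lebesgue point of $\rho_M$ and of $u\rho_M$, at which $\rho_M>0$ and at which $F$ and $G$ are differentiable. Choose rational $a>|F_x(z)|$ and $b>F_y(z)$. For rational $\varepsilon\to0$, take diamonds with

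$$\alpha=\varepsilon/a,\qquad\beta=\varepsilon/b,$$

centered within $\varepsilon^2$ of $z$. One may then take $\omega=2\varepsilon+o(\varepsilon)$, while

$$m(D)\sim\rho(z)|D|=\frac{2\rho(z)\varepsilon^2}{ab}.$$

Since $z$ is a Lebesgue point, $\eta(D)\to0$, and hence $\theta(D)\to0$. The left side of (6.4) tends to $u(z)$. Thus $e^{2u(z)}\le2ab/\rho(z)$. Let $a$ and $b$ decrease to their bounds, and repeat the argument for $G$. The result is

$$e^{2u}\le\frac{2|F_x|F_y}{\rho},\qquad e^{-2u}\le\frac{2G_xG_y}{\rho}.$$

Multiplication eliminates $u$. Since $M$ was arbitrary, almost everywhere on $Q$

$$\rho\le2\sqrt{F_yG_x\cdot|F_x|G_y}\le F_yG_x+|F_x|G_y.$$

The left member has integral 1, and by (6.1) the right member has integral at most 1. Both inequalities are therefore equalities almost everywhere, which is (1.1).

This proves existence, and Lemma 6.1 gives uniqueness. Every subsequence of $\hat F_n$ thus has a further subsequence converging to $F^*$ in $L^1(\rho)$, so the whole sequence converges. Finally, $\|F^*-F_0\|_\rho>0$ by Theorem 5.1. ∎

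**7. Concluding remarks.** For ungrouped data, the likelihood problem and equation (1.1) are both preserved by smooth increasing changes of the two variables separately. Theorem 6.1 therefore applies to densities on the plane.

1°. Let $(X,Y)$ be standard bivariate normal with correlation $r\in[0,1)$, and let $\mathcal N$ be the standard normal distribution function. Put

$$U=\frac{y-x}{\sqrt{2-2r}},\qquad V=\frac{x+y}{\sqrt{2+2r}},\qquad F^*=\mathcal N(U),\qquad G=\mathcal N(V).$$

This is a monotone pair. Since $U^2+V^2=(x^2-2rxy+y^2)/(1-r^2)$,

$$F_y^*G_x=-F_x^*G_y=\frac{\mathcal N'(U)\,\mathcal N'(V)}{2\sqrt{1-r^2}}=\frac\rho2.$$

Here $\rho>0$ and $F^*$ is continuous, so by monotonicity every Helly limit of $\hat F_n$ equals $F^*$ everywhere. Thus almost surely

$$\hat F_n(x,y)\to\mathcal N\Big(\frac{y-x}{\sqrt{2-2r}}\Big)\qquad\text{for all }x,y.$$

On the same data, Brunk's fit is consistent for $\mathcal N\big((y-rx)/\sqrt{1-r^2}\big)$. For general means and variances, the least squares limit is centered on the regression line, of slope $r\sigma_Y/\sigma_X$. The maximum likelihood limit is centered on the line through the means of slope $\sigma_Y/\sigma_X$, and so shows no regression toward the mean.

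2°. Lemma 3.2 explains this outcome. For ungrouped data the maximizing weights depend only on which pairs of observations are discordant. They are unchanged when covariate and response are interchanged.

3°. When $d_n/\sqrt n$ has a finite positive limit, Theorem 5.1 proves inconsistency, but the limiting behavior of $\hat F_n$ is not identified here. Covariates of higher dimension are also not treated. The proof of Theorem 6.1 uses the symmetry between rising and falling sets, which is special to the plane.
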